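# The Query Complexity of Exploiting Benign Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhang (2024) showed that a benignly overfitted model has exploding adversarial risk even when the ground truth is robust. Their adversary sees the fitted weights. We determine how far this result extends to an adversary who knows the data distribution but can only query the model. For overparameterized ridge and ridgeless regression on anisotropic Gaussian data, we find the largest adversarial risk attainable with $Q$ adaptive, real-valued queries, including the leading constant. This gives a necessary and sufficient condition for the explosion to survive. It also shows that the effective rank that makes overfitting benign is a lower bound on the number of queries needed to realize a constant fraction of the harm. On the two linear examples of Hao and Zhang, with $n$ training points, it takes $\exp(\Theta(n^{1/4}))$ and $n^{\Theta(\sqrt n)}$ queries before the interpolator is any more vulnerable than the ground truth. For answers of finite precision, the lower bounds extend to sub-Gaussian data, to leaked training examples, and to the two-layer neural tangent kernel.

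## 1 Introduction

A model overfits benignly when it interpolates noisy labels and still predicts well (Bartlett et al., 2020). In linear regression this happens because the noise is stored in many directions of small variance, which a random test point barely excites. Hao and Zhang (2024) observed that an adversary can excite them deliberately. If these directions have total variance $L$ and the noise has variance $\sigma^2$, a perturbation of length $\alpha$ raises the risk of the min-norm estimator to order at least $\alpha^2n\sigma^2/L$, which diverges in their setting. They also proved a trade-off between accuracy and robustness along the ridge path, and a similar explosion for the neural tangent kernel (NTK).

These results concern a white-box adversary. Since the vulnerability grows without bound, one might expect them to extend to an adversary who can only query the model. A dimension count supports this expectation: the estimator lies in the span of the $n$ training inputs, so $n$ well-placed queries determine it.

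We show that this strengthening is false in general, and we characterize when it is true. The adversary does not know where to place those $n$ queries, and adaptivity does not help to find out.

**Main contribution.**

- We prove a bound for every adaptive $Q$-query attack on a ridge estimator, and give a non-adaptive attack that matches its leading constant (Theorem 1).
- Under benign overfitting, the $Q$-query adversarial risk explodes if and only if an explicit sum of $Q+1$ spectral terms diverges. With $O(n)$ queries, an attack always realizes a vanishing fraction of the white-box risk (Corollary 2).
- On both linear examples of Hao and Zhang, the explosion and the trade-off fail for all attacks with polynomially many queries. We locate the exact threshold in the exponent.
- For sub-Gaussian data and for the two-layer NTK, we bound all attacks that receive $B$ bits about the training set and $m$ of its examples (Theorems 3 and 4). On the NTK example of Hao and Zhang, the threshold is $B\asymp n^{9/5}$.

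The technical difficulty is that an adaptive attack is an arbitrary measurable function of exact answers. Approximations of the estimator that hold for Lipschitz test functions cannot control it (Remark 2). We therefore work with the density of the estimator.

## 2 Related works

**Benign overfitting and robustness.** Bartlett et al. (2020) and Tsigler and Bartlett (2023) bound the standard risk through effective ranks. Besides Hao and Zhang (2024), the adversarial risk of interpolators is studied by Donhauser et al. (2021), Ribeiro and Schön (2023), Peng and Yang (2026) and Hou (2026). These works take a supremum over perturbations, so their adversaries are white-box.

**Query-limited attacks.** Such attacks are well studied empirically (Ilyas et al., 2018). Our threat model is the regression version of that of Głuch and Urbanke (2021), the closest work to ours. By counting binary answers, they obtain a query lower bound linear in the sample size for nearest neighbors on two intervals. They also obtain one linear in the dimension for a simplified model of quadratic networks. We use the same counting idea in Lemma 7, but it does not apply to real-valued answers.

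That adaptive linear measurements of a Gaussian vector do not help on average is classical (Wasilkowski and Woźniakowski, 1984). Lemma 6 is an exponential-moment version of this fact.

**Distribution of ridge estimators.** Han and Xu (2023), building on the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), compare the ridge estimator with a Gaussian sequence model. Their result covers Lipschitz test functions in dimension proportional to $n$. We use the same sequence model, but we need all Borel sets and unrestricted dimension. Our change of variables is related to the Kac–Rice method of Asgari et al. (2025). Determinantal generating functions were used for ridgeless regression by Dereziński et al. (2020).

To our knowledge, no earlier work determines the query complexity of attacking a benignly overfitted model.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_\Sigma^2=u^T\Sigma u$. The positive constants $c,C$ may change from line to line. The symbols $o_p,O_p$ have their usual meaning as $n\to\infty$.

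### 3.1 Ridge regression and data assumptions

We observe $n$ i.i.d. pairs with $y_i=x_i^T\theta+\epsilon_i$ and $x_i=\Sigma^{1/2}\eta_i\in\mathbb R^p$, where $p>n$ and $\theta$ is fixed. Without loss of generality, $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p>0)$. For $\lambda\ge0$, the ridge estimator is
$$\hat\theta=X^T(XX^T+n\lambda I)^\dagger y .$$

- In the *sub-Gaussian model*, used by Hao and Zhang, the coordinates of $\eta_i$ are independent, centered and $\sigma_x$-sub-Gaussian with unit variance. Also $\mathbb E[\epsilon_i\mid x_i]=0$ and $\mathbb E[\epsilon_i^2\mid x_i]=\sigma^2>0$.
- In the *Gaussian model*, $\eta_i\sim N(0,I)$ and $\epsilon_i\sim N(0,\sigma^2)$ are independent.

### 3.2 Performance measures

Let $\omega$ consist of a test input $x_\star$ and a random seed, both independent of the training set.

**Definition 1.** A *$Q$-query attack* $\mathcal A$ receives $\omega$ and adaptively chooses $q_1,\dots,q_Q\in\mathbb R^p$, observing each $q_t^T\hat\theta$ exactly. It then outputs $\delta$ with $\|\delta\|\le\alpha$. Its rules are arbitrary Borel maps and may depend on $\Sigma,\theta,\sigma,n,\lambda$.

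The standard risk, the adversarial risk and the *gain* of an attack are
$$\mathcal R^{\rm std}=\|\hat\theta-\theta\|_\Sigma^2,\qquad
\mathcal R^{\rm adv}(\mathcal A)=\mathbb E_\omega\big((x_\star+\delta)^T\hat\theta-x_\star^T\theta\big)^2,\qquad
\Gamma(\mathcal A)=\frac{(\mathbb E_\omega(\delta^T\hat\theta)^2)^{1/2}}{\alpha}.$$
All three are functions of the training set. Minkowski's inequality gives
$$\Big|\sqrt{\mathcal R^{\rm adv}(\mathcal A)}-\alpha\Gamma(\mathcal A)\Big|\le\sqrt{\mathcal R^{\rm std}},\tag{1}$$
so it suffices to study the gain. The white-box gain is $\|\hat\theta\|$. The ground truth itself has white-box adversarial risk $\alpha^2\|\theta\|^2$.

### 3.3 Effective ranks and effective regularization

For an index $k$, put
$$L=\sum_{j>k}\lambda_j,\qquad r_k=\frac L{\lambda_{k+1}},\qquad R_k=\frac{L^2}{\sum_{j>k}\lambda_j^2}.$$
Let $\Lambda_N=\sum_{j\le N}\lambda_j$, with $\lambda_j=0$ for $j>p$. Let $\kappa>0$ be the unique solution of
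$$\frac{n\lambda}{\kappa}+\sum_j\frac{\lambda_j}{\lambda_j+\kappa}=n,$$
and set
$$d=\sum_j\frac{\lambda_j^2}{(\lambda_j+\kappa)^2},\qquad \mu=(\Sigma+\kappa I)^{-1}\Sigma\theta,\qquad \tau^2=\frac{\sigma^2+\|\theta-\mu\|_\Sigma^2}{1-d/n},\qquad\rho=1+\frac{\kappa\|\theta\|^2}{\sigma^2}.$$
Finally, let $v_1\ge\dots\ge v_p$ be the eigenvalues of $V=\frac{\tau^2}n\Sigma(\Sigma+\kappa I)^{-2}$, and define
$$S_Q=\|\mu\|^2+v_1+\dots+v_Q .$$

## 4 Main results for linear model

### 4.1 The optimal query-limited attack

**Theorem 1.** There are absolute constants $c,C$ such that the following holds in the Gaussian model, for every $\lambda\ge0$ with $d\le n/2$. Let $0\le Q\le p$ and $\beta\in(0,1)$, and suppose $\ell:=\log(e\rho/\beta)\le cn$.

1. Every $Q$-query attack satisfies, with probability at least $1-\beta$,
$$\Gamma(\mathcal A)\le\big(1+C\sqrt{\ell/n}\big)\sqrt{S_Q}+C\sqrt{v_1\ell}.$$
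2. Some non-adaptive $Q$-query attack satisfies, with probability at least $1-\beta$,
$$\Gamma(\mathcal A)\ge\big(1-C\sqrt{\ell/n}\big)\sqrt{S_Q}-C\sqrt{v_1\ell}.$$

The attack in part 2 queries the $Q$ coordinates with the largest $V_{jj}$. It fills in the other coordinates from $\mu$ and perturbs along the resulting vector. The constants do not depend on $p$, $Q$ or the condition number of $\Sigma$.

### 4.2 Consequences for benign overfitting

**Condition 1 (benign and harmful overfitting).** For some $k=k_n$,
$$k/n\to0,\qquad n/R_k\to0,\qquad n\sigma^2/L\to\infty,$$
and $\|\theta\|$ and $\sigma$ are bounded.

For bounded signal and noise, this follows from the hypotheses of Theorem 1 of Hao and Zhang. Define
$$H_Q=\text{the sum of the $Q$ largest of the numbers }\ \frac{\sigma^2n\lambda_j}{(L+n\lambda_j)^2}.$$

**Corollary 2.** Assume the Gaussian model and Condition 1, with $\lambda=0$ and fixed $\alpha>0$. Let $Q=Q_n$.

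1. $\mathcal R^{\rm std}=o_p(1)$ and $\|\hat\theta\|^2=(1+o_p(1))\,n\sigma^2/L$.
2. Some sequence of $Q$-query attacks has $\mathcal R^{\rm adv}\to\infty$ in probability if and only if $H_{Q+1}\to\infty$.
3. If $Q=o(R_k)$, and in particular if $Q=O(n)$, every sequence of $Q$-query attacks has $\mathcal R^{\rm adv}=o_p(n\sigma^2/L)$.
4. If $\sigma^2/L\to0$ and $H_Q=O(1)$, every sequence of $Q$-query attacks has
$$\mathcal R^{\rm adv}\le\alpha^2(\|\mu\|^2+H_Q)+o_p(1),$$
and some sequence attains equality.

Examples 1 and 2 below are those of Hao and Zhang, with Gaussian data. We truncate the first to finite dimension, and shift a logarithm in the second so that $\theta_1$ is finite. In both, take $k=\lceil\sqrt n\rceil$. Then Condition 1 holds, $\sigma^2/L\to0$, and $\|\mu-\theta\|\to0$ by dominated convergence. Since $n\lambda_j\le1$ for $j>n$,
$$\frac{\sigma^2n(\Lambda_Q-\Lambda_n)}{(L+1)^2}\le H_Q\le\frac{\sigma^2n\Lambda_Q}{L^2}.\tag{2}$$

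**Example 1.** Let $\lambda_j=j^{-1-1/\sqrt n}$ for $j\le e^n$, with $\theta_j^2=1/(j\log^2(j+1))$ and $\sigma^2=n^{-1/4}$. Then $L\sim\sqrt n$, and the white-box risk is asymptotic to $\alpha^2n^{1/4}$. Fix $\gamma\ge0$. By (2), the optimal attack with $Q=\lfloor\exp(\gamma n^{1/4})\rfloor$ queries has
$$\mathcal R^{\rm adv}=\alpha^2(\|\theta\|^2+\gamma)+o_p(1).\tag{3}$$

**Example 2.** Let $\lambda_j=1/j$ for $j\le\exp(n^{3/4})$, with $\theta_j^2=1/(j\log^3(j+1))$ and $\sigma^2=1/\log n$. Then $L\sim n^{3/4}$, and the white-box risk is asymptotic to $\alpha^2n^{1/4}/\log n$. Now (3) holds with $Q=\lfloor n^{\gamma\sqrt n}\rfloor$.

**Remark 1.** Against polynomially many queries, both interpolators are asymptotically as robust as the ground truth. The choice $\lambda=0$ therefore has ridgeless accuracy and bounded adversarial risk. So the trade-off in Theorem 2 of Hao and Zhang also fails for these adversaries. The thresholds can be exponential only because the dimension is, since $p$ queries always recover $\hat\theta$.

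**Example 3.** Let $\sigma=1$, $\theta=e_1$ and $\lambda_1=1$. Let the other eigenvalues be equal with sum $L$, where $1\ll L\ll n\ll p$. Then $R_1=p-1$ and $H_Q=(1+o(1))\frac{nQ}{Lp}+o(1)$. Thus the range $Q=o(R_k)$ in part 3 cannot be enlarged.

If instead $L=1/\log n$ and we insert one more eigenvalue $L/n$, taking $k=2$, then $H_1=\frac14\log n$. Here the theorem of Hao and Zhang can be strengthened as far as possible: the risk explodes under an attack with no queries.

### 4.3 Sub-Gaussian data and leaked examples

**Remark 2.** Part 1 of Theorem 1 is false for Rademacher coordinates. In that case $X$ takes finitely many values, so $\hat\theta$ lies in a finite union of subspaces of dimension at most $n$. A generic linear map into $\mathbb R^{2n}$ is injective on this union, so $2n$ exact queries recover $\hat\theta$. Consequently, no approximation that holds for all sub-Gaussian designs can imply Theorem 1.

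For general designs we therefore limit the precision of the answers.

**Definition 2.** A *$(B,m)$-attack* receives $\omega$, the first $m$ training pairs, and a $B$-bit message that is an arbitrary function of $\omega$ and the training set. It outputs $\delta$ with $\|\delta\|\le\alpha$.

This includes every adaptive query attack whose answers total $B$ bits.

**Theorem 3.** In the sub-Gaussian model there are $b,C$, depending only on $\sigma_x$, with the following property. Suppose $k\le n$ and $r_k\ge bn$. There is an event $\mathcal E$ of probability at least $1-2e^{-n/C}$ such that, for every $\lambda\ge0$ and every $(B,m)$-attack,
$$\mathbb E\big[\Gamma(\mathcal A)^2\,1_{\mathcal E}\big]\le2\|\theta\|^2+C\sigma^2\Big(\frac{n\Lambda_{n+B}}{L^2}+\frac mL\Big).$$
Conversely, in the Gaussian model with $\lambda=0$, some $(0,m)$-attack has $\mathbb E\,\Gamma^2\ge\sigma^2m/\operatorname{tr}\Sigma$.

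In Examples 1 and 2 we may take $k=\lceil n^{2/3}\rceil$, and then $L\sim\operatorname{tr}\Sigma$. For every sub-Gaussian design, an explosion without leaks requires $\exp(\omega(n^{1/4}))$ and $n^{\omega(\sqrt n)}$ bits respectively. The threshold for leaked examples is only $m\asymp L/\sigma^2=o(n)$.

## 5 Extension to two-layer neural tangent kernel networks

We take the infinite-width limit of the two-layer ReLU model of Hao and Zhang. Its kernel is
$$\mathcal K(x,x')=\frac{\|x\|\|x'\|}p\,\Phi\Big(\frac{x^Tx'}{\|x\|\|x'\|}\Big),\qquad\Phi(t)=\frac{t\arccos(-t)}\pi+\frac{\sqrt{1-t^2}}{2\pi}.$$
Let $f_0$ be the function at initialization. The target is $f_*=f_0+g$, where $g$ has norm at most $R$ in the Hilbert space of $\mathcal K$. Inputs and noise follow the sub-Gaussian model, and $y_i=f_*(x_i)+\epsilon_i$. The trained predictor is
$$\hat f(x)=f_0(x)+\mathcal K(x,X)\mathcal K(X,X)^{-1}(y-f_0(X)).$$
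The *damage* of a perturbation is its effect on $\hat f$ beyond its effect on the target:
$$\mathcal D(\delta)=(\hat f-f_*)(x_\star+\delta)-(\hat f-f_*)(x_\star).$$

**Condition 2.** The quantities $\lambda_1,\sigma,\sigma_x,\alpha,R$ are constants. With $l=\operatorname{tr}\Sigma$, we have $n^{3/4}\le l\le n$ and $l=o(p)$.

The NTK assumptions of Hao and Zhang imply this for large $n$.

**Theorem 4.** Under Condition 2, every sequence of $(B,m)$-attacks satisfies
$$\mathcal D(\delta)^2=O_p\Big(\frac{n\Lambda_{n+B}}{l^2}+\frac ml\Big)+o_p(1).$$
Conversely, suppose the noise is Gaussian and independent of the inputs, $n\le B\le p$, and $\log B=o(n)$. Then some $(B,0)$-attack has, for each fixed $\beta\in(0,1)$ and with probability at least $1-\beta-o(1)$,
$$\mathcal D(\delta)\ge c\beta\sqrt{nB\lambda_B}\,/\,l-o(1).$$

**Example 4.** The NTK example of Hao and Zhang has $\lambda_1=1$ and $\lambda_j\asymp n^{-6/5}$ for $2\le j\le n^2$, so $l\asymp n^{4/5}$. The damage of every attack vanishes if $B=o(n^{9/5})$ and $m=o(n^{4/5})$. The damage of some attack diverges if $B=\omega(n^{9/5})$.

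## 6 Outline of the argument

Theorem 1 follows from two statements. The first transfers any unlikely event from a Gaussian vector to $\hat\theta$. For $h\sim N(0,I_p)$, put
$$W_{\kappa',\tau'}=(\Sigma+\kappa'I)^{-1}\big(\Sigma\theta+\tau'\Sigma^{1/2}h/\sqrt n\big),$$
so that $W_{\kappa,\tau}\sim N(\mu,V)$.

**Lemma 5.** In the Gaussian model, suppose $d\le n/2$ and $1\le s\le cn$. For every Borel set $E\subset\mathbb R^p$,
$$\mathbb P(\hat\theta\in E)\le C\rho^{3/2}\Big(e^{-s}+s\sup_{\kappa',\tau'}\mathbb P(W_{\kappa',\tau'}\in E)\Big).$$
The supremum is over $|\log(\kappa'/\kappa)|,\,|\log(\tau'/\tau)|\le\Delta:=C\sqrt{s/n}$, and the constants are absolute.

The second statement shows that adaptivity does not help against a Gaussian vector.

**Lemma 6.** Run a $Q$-query attack against $W\sim N(\mu,V)$ in place of $\hat\theta$, for arbitrary $\mu$ and $V\succ0$. Define $v_j$ and $S_Q$ from this pair. For $s\ge1$,
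$$\mathbb P\big(\Gamma>\sqrt{S_Q}+3\sqrt{v_1s}\big)\le2e^{-s}.$$

Theorems 3 and 4 share one estimate.

**Lemma 7.** In the sub-Gaussian model, let $M=M(X)$ be an $n\times n$ matrix with $\|M\|\le1$. Every $(B,m)$-attack satisfies
$$\mathbb E(\delta^TX^TM\epsilon)^2\le C\alpha^2\sigma^2\Big(n\Lambda_{n+B}+m\sum_{j>n+B}\lambda_j\Big).$$

Finally, near a test point the damage to the NTK predictor is linear, even for a white-box adversary. This is a local form of kernel linearization (El Karoui, 2010), which Hao and Zhang also use.

**Lemma 8.** Assume Condition 2, and let $K=(p/l)\mathcal K(X,X)$. With probability tending to one, $K\succeq cI$ and $\operatorname{tr}K\le2n$. Moreover, for $w=X^TK^{-1}\epsilon/(2l)$,
$$\sup_{\|\delta\|\le\alpha}|\mathcal D(\delta)-\delta^Tw|=o_p(1).$$

Complete proofs are in the appendices.

## 7 Conclusion and discussion

Benign overfitting spreads label noise over many more directions than there are samples. This lets a white-box adversary do unbounded harm, but a query-limited adversary can do no better than to examine those directions one at a time. In Gaussian linear regression, the explosion found by Hao and Zhang extends to $Q$ queries exactly when $H_{Q+1}\to\infty$. In their examples, robustness depends far more on keeping the training set secret than on limiting queries.

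Our sharp constants are for Gaussian linear regression. The NTK result assumes infinite width and finitely many bits. Exact queries to a network, and networks that learn features, remain open.

## A Technical lemmas from prior works

We use Gaussian concentration, the Gaussian Poincaré inequality, Bernstein's inequality, and the following two results.

**Lemma A1** (Bartlett et al., 2020, Lemma 10). In the sub-Gaussian model there are $b,C$, depending only on $\sigma_x$, such that each of the following holds with probability at least $1-2e^{-n/C}$:

- $\|X\|^2\le C(\operatorname{tr}\Sigma+n\lambda_1)$;
- $XX^T\succeq(L/C)I$, provided $r_k\ge bn$.

**Lemma A2** (Laurent and Massart, 2000, Lemma 1). Let $Y=\sum_ja_jh_j^2$ with $a_j\ge0$ and $h$ standard Gaussian. Each of $Y-\sum_ja_j$ and $\sum_ja_j-Y$ exceeds $2\|a\|\sqrt s+2\|a\|_\infty s$ with probability at most $e^{-s}$.

The upper tail is a Chernoff bound. It therefore holds for any $Y$ with $\mathbb Ee^{tY/2}\le\prod_j(1-ta_j)^{-1/2}$ for $0<t<1/\|a\|_\infty$.

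## B Proof of Lemma 5

Write $\nu=n\lambda$. Let $\varphi$ be the $N(0,\sigma^2)$ density and $\phi_A$ the $N(0,A)$ density on $\mathbb R^p$. We take $c\le1/24$, so $n\ge24$. Define
$$G(z)=e^{\nu z}\det(I+z\Sigma)=\sum_jg_jz^j .$$

**Step 1: a bound on the density.** Let $a=(XX^T+\nu I)^{-1}y$, so that $\hat\theta=X^Ta$. Given $X$, the vector $a$ is an invertible affine image of $\epsilon$. Hence, for $F\ge0$,
$$\mathbb EF(\|a\|,\hat\theta)=\int\mathbb E_X\Big[F(\|a\|,X^Ta)\det(XX^T+\nu I)\prod_{i}\varphi\big(x_i^T(X^Ta-\theta)+\nu a_i\big)\Big]da .$$
The law of $X$ is invariant under left multiplication by orthogonal matrices. So the integrand depends only on $r=\|a\|$, and we evaluate it at $a=re_1$. Put
$$w=rx_1,\qquad u=w-\theta,\qquad q=w^Tu/r+\nu r,\qquad\zeta^2=\sigma^2+\|u\|_\Sigma^2 .$$
The product becomes $\varphi(q)\prod_{i\ge2}\varphi(x_i^Tu)$. If $X'$ consists of rows $2,\dots,n$, Fischer's inequality gives
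$$\det(XX^T+\nu I)\le(\|w\|^2/r^2+\nu)\det(X'X'^T+\nu I).$$

For fixed $u$ we have $\varphi(x^Tu)\phi_\Sigma(x)=(2\pi\zeta^2)^{-1/2}\phi_{\Sigma_u}(x)$, where $\Sigma_u=(\Sigma^{-1}+uu^T/\sigma^2)^{-1}\preceq\Sigma$. Suppose the rows of $X'$ are i.i.d. $N(0,\Sigma_u)$. Expanding in principal minors and using Cauchy–Binet,
$$\mathbb E\det(X'X'^T+\nu I)=\sum_j\binom{n-1}j\nu^{n-1-j}j!\,\mathrm e_j(\Sigma_u)\le(n-1)!\,g_{n-1}.$$
Here $\mathrm e_j$ is the $j$th elementary symmetric polynomial of the eigenvalues, which is monotone. Thus $(\|a\|,\hat\theta)$ has density at $(r,w)$ at most
$$\frac{2\pi^{n/2}}{(n/2-1)!}\,r^{n-1}\,\frac{(n-1)!\,g_{n-1}}{(2\pi\zeta^2)^{(n-1)/2}}\Big(\frac{\|w\|^2}{r^2}+\nu\Big)\varphi(q)\,\phi_{r^2\Sigma}(w).$$

**Step 2: completing the square.** Adjoin the variable $t=\chi/\zeta$, where $\chi$ is an independent chi variable with $n-1$ degrees of freedom. Its conditional density is
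$$\frac{\zeta^{n-1}t^{n-2}e^{-t^2\zeta^2/2}}{2^{(n-3)/2}\,((n-3)/2)!}.$$
The powers of $\zeta$ cancel. The duplication formula reads $(n/2-1)!\,((n-3)/2)!=2^{2-n}\sqrt\pi\,(n-2)!$. So $(r,t,w)$ has density at most
$$2(n-1)g_{n-1}r^{n-1}t^{n-2}\Big(\frac{\|w\|^2}{r^2}+\nu\Big)\varphi(q)\,e^{-t^2\zeta^2/2}\,\phi_{r^2\Sigma}(w).$$

Set
$$z=rt,\qquad\psi=q-t\sigma^2,\qquad h=\Sigma^{-1/2}w/r+t\Sigma^{1/2}u .$$
Direct expansion gives
$$\varphi(q)e^{-t^2\sigma^2/2}=\varphi(\psi)e^{-tw^Tu/r-\nu z},\qquad
\|h\|^2=\frac{w^T\Sigma^{-1}w}{r^2}+\frac{2t\,w^Tu}r+t^2\|u\|_\Sigma^2 .$$
For fixed $r,t$ we also have $dh=r^{-p}\det(\Sigma)^{-1/2}\det(I+z\Sigma)\,dw$. Therefore
$$\varphi(q)e^{-t^2\zeta^2/2}\phi_{r^2\Sigma}(w)\,dw=\frac{\varphi(\psi)\phi_I(h)}{G(z)}\,dh .$$
With $P(z)=g_{n-1}z^{n-1}/G(z)$, the density of $(z,t,h)$ is at most
$$2nP(z)\,t^{-2}\big(\|w\|^2/r^2+\nu\big)\varphi(\psi)\phi_I(h).\tag{4}$$

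Let $f_j=z\lambda_j/(1+z\lambda_j)$. Solving for $w$ gives
$$w_j=f_j\theta_j+r(1-f_j)\sqrt{\lambda_j}\,h_j .\tag{5}$$
This is the formula defining $W_{\kappa',\tau'}$, with $\kappa'=1/z$ and $\tau'=\sqrt n/t$. Substituting it in $\psi$ gives $\psi=A/t+Y-t\bar\sigma^2$, where
$$A=\nu z+\sum_jf_j(1-f_j)h_j^2,\qquad Y=\sum_j(2f_j-1)(1-f_j)\sqrt{\lambda_j}\,\theta_jh_j,\qquad\bar\sigma^2=\sigma^2+\sum_j\lambda_j(1-f_j)^2\theta_j^2 .$$
These three quantities do not depend on $t$. For fixed $z$ and $h\ne0$, the map $t\mapsto\psi$ is thus a decreasing bijection from $(0,\infty)$ to $\mathbb R$, with $|\partial_t\psi|=A/t^2+\bar\sigma^2$.

Write $z=e^\xi/\kappa$. By (5),
$$t^{-2}\Big(\frac{\|w\|^2}{r^2}+\nu\Big)\le\frac2z\Big(\frac{\|\theta\|^2}z+\frac A{t^2}\Big)\le\frac2z\,\rho e^{|\xi|}\,|\partial_t\psi| .\tag{6}$$

**Step 3: localizing $z$.** The function $\xi\mapsto\log G(e^\xi/\kappa)$ has derivative $n$ at zero, by the definition of $\kappa$. Its second derivative is
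$$D(\xi)=\nu z+\sum_jf_j(1-f_j).$$
We have $D(0)=n-d\in[n/2,n]$. Each nonzero summand has logarithmic derivative in $[-1,1]$, so $|\log(D(\xi)/D(0))|\le|\xi|$.

Put $J(\xi)=\min(\xi^2,|\xi|)$. Integrating twice and using $e^{-|\xi|}-1+|\xi|\ge J(\xi)/3$, we obtain
$$P(z)\le P(1/\kappa)\,e^{|\xi|-nJ(\xi)/6}.$$

The number $P(1/\kappa)$ is the probability that a sum of independent $\operatorname{Poisson}(\nu/\kappa)$ and $\operatorname{Bernoulli}(\lambda_j/(\lambda_j+\kappa))$ variables equals $n-1$. The characteristic function of this sum at $x$ has modulus at most $e^{-D(0)(1-\cos x)}$. Fourier inversion gives $P(1/\kappa)\le C/\sqrt n$.

Since $2|\xi|\le2+nJ(\xi)/12$, it follows from (4) and (6) that $(\xi,t,h)$ has density at most
$$C\rho\,\sqrt n\,e^{-nJ(\xi)/12}\;|\partial_t\psi|\,\varphi(\psi)\;\phi_I(h).\tag{7}$$
In the coordinates $(\xi,\psi,h)$, this is a product measure of total mass at most $C\rho$.

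**Step 4: localizing $t$.** Let $\mathcal G$ be the event
$$|\xi|\le\sqrt{24s/n},\qquad|\psi|\le\sigma\sqrt{2s},\qquad|Y|\le\bar\sigma\sqrt{2s},\qquad|A-D(\xi)|\le3\sqrt{ns}.$$
Under the product measure (7), each condition fails on a set of mass at most $C\rho e^{-s}$, where the last three are considered on $|\xi|\le1$. For the third, $Y$ is centered Gaussian given $\xi$, with variance at most $\bar\sigma^2$. For the fourth, apply Lemma A2 with weights at most $1/4$, whose squares sum to at most $en/4$. Hence $\mathbb P(\mathcal G^c)\le C\rho e^{-s}$.

On $\mathcal G$ we have $A=D(0)(1+O(\sqrt{s/n}))$, which is at least $n/4$ if $c$ is small. Also $|\log(\bar\sigma/\bar\sigma_0)|\le|\xi|$, where
$$\bar\sigma_0^2=\sigma^2+\|\theta-\mu\|_\Sigma^2=\tau^2D(0)/n,\qquad \bar\sigma_0^2\le\sigma^2+\kappa\|\theta\|^2/4\le\rho\sigma^2 .$$
Moreover,
$$2\bar\sigma\sqrt A\,\big|\sinh\log(t\bar\sigma/\sqrt A)\big|=|A/t-t\bar\sigma^2|=|\psi-Y|\le2\bar\sigma\sqrt{2s}.$$
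Thus $|\log(t\bar\sigma/\sqrt A)|\le\sqrt{8s/n}$, and consequently $|\log(t\tau/\sqrt n)|\le C\sqrt{s/n}$.

So on $\mathcal G$ the pair $(\xi,\log t)$ lies in a fixed rectangle of area $Cs/n$, on which $(\kappa',\tau')$ is in the stated range. On $\mathcal G$ we also have
$$t|\partial_t\psi|=A/t+t\bar\sigma^2\le C\sigma\sqrt{\rho n}.$$
Since $\varphi\le1/\sigma$, (7) bounds the density of $(\xi,\log t,h)$ on $\mathcal G$ by $C\rho^{3/2}n\,\phi_I(h)$. Integrating over the rectangle and using (5),
$$\mathbb P(\hat\theta\in E,\ \mathcal G)\le C\rho^{3/2}s\,\sup_{\kappa',\tau'}\mathbb P(W_{\kappa',\tau'}\in E).\qquad\blacksquare$$

## C Proofs of Lemma 6, Theorem 1 and Corollary 2

### C.1 Proof of Lemma 6

Fix $\omega$, write $W=\mu+V^{1/2}h$, and treat $\delta/\alpha$ as query number $Q+1$. Let $T=\min(Q+1,p)$. Apply Gram–Schmidt to the vectors $V^{1/2}q_i$, adding an arbitrary new direction whenever a query is redundant.

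This gives orthonormal vectors $u_1,\dots,u_T$, where $u_i$ is a function of the earlier values $\xi_j=u_j^Th$, $j<i$. Put $\bar h=\sum_i\xi_iu_i$. Since $V^{1/2}\delta$ lies in the span of the $u_i$,
$$(\delta^TW)^2/\alpha^2\le\|\mu+V^{1/2}\bar h\|^2=\|\mu\|^2+2\mu^TV^{1/2}\bar h+\bar h^TV\bar h .\tag{8}$$

Let $\mathbb E_\gamma$ denote expectation when the same rule for the $u_i$ is run on $h\sim N(0,\gamma^2I)$. By induction on $i$, given $\xi_1,\dots,\xi_i$, the remainder of $h$ is centered isotropic Gaussian on the orthogonal complement of $u_1,\dots,u_i$. Hence $\xi\sim N(0,\gamma^2I_T)$ and $\bar h=\mathbb E_\gamma[h\mid\xi]$, for every $\gamma>0$.

Let $V_+$ be the positive part of $V-v_TI$, so that $\bar h^TV\bar h\le v_T\|\xi\|^2+\bar h^TV_+\bar h$. For $0<t<1/v_1$, choose $\gamma^2=1/(1-tv_T)$. A change of measure in $\xi$, followed by Jensen's inequality, gives
$$\mathbb E_1e^{t\bar h^TV\bar h/2}\le\gamma^T\,\mathbb E_\gamma e^{t\bar h^TV_+\bar h/2}\le\gamma^T\,\mathbb E_\gamma e^{th^TV_+h/2}=\prod_{j\le T}(1-tv_j)^{-1/2}.$$
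Here $\gamma^T$ is the $T$th power of $\gamma$. The equality uses $1-t\gamma^2(v_j-v_T)=\gamma^2(1-tv_j)$. Jensen's inequality also gives $\mathbb E_1e^{t\mu^TV^{1/2}\bar h}\le e^{t^2v_1\|\mu\|^2/2}$ for all real $t$.

By Jensen's inequality once more, both bounds remain true when the exponents are averaged over $\omega$. Average (8) over $\omega$, and apply Lemma A2 and a Chernoff bound. With probability at least $1-2e^{-s}$,
$$\Gamma^2\le S_T+2\sqrt{v_1s}\Big(\sqrt2\,\|\mu\|+\sqrt{v_1+\dots+v_T}\Big)+2v_1s\le\big(\sqrt{S_T}+2\sqrt{v_1s}\big)^2 .$$
Finally, $\sqrt{S_T}\le\sqrt{S_Q}+\sqrt{v_1}$. $\blacksquare$

### C.2 Proof of Theorem 1

Take $s$ to be a large absolute multiple of $\ell$, so that $C\rho^{3/2}(1+2s)e^{-s}\le\beta$. Decrease $c$ so that Lemma 5 applies and $\Delta\le1$. It then suffices to prove each claim for every $W=W_{\kappa',\tau'}$ in the range of that lemma, with failure probability $2e^{-s}$.

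Such a vector has law $N(\mu',V')$ with $V'$ diagonal. Each $\mu_j'$ equals $\mu_j$ times a factor in $[e^{-\Delta},e^\Delta]$, and $e^{-4\Delta}V\preceq V'\preceq e^{4\Delta}V$. Part 1 now follows from Lemma 6.

For part 2, let $\Pi$ project on the $Q$ coordinates with the largest $V_{jj}$. The attack forms $\tilde\theta=\Pi W+\Pi^\perp\mu$ and outputs $\delta=\alpha\tilde\theta/\|\tilde\theta\|$. The case $S_Q=0$ is trivial, and otherwise $\tilde\theta\neq0$ almost surely. With probability at least $1-e^{-s}$,
$$\tilde\theta^TW=\|\Pi W\|^2+\mu^T\Pi^\perp W\ge e^{-\Delta}\|\tilde\theta\|^2-C\sqrt{v_1s}\,\|\Pi^\perp\mu\| .$$
On this event $\Gamma\ge e^{-\Delta}\|\tilde\theta\|-C\sqrt{v_1s}$.

The norm $\|\tilde\theta\|$ is a $C\sqrt{v_1}$-Lipschitz function of $h$, and $\mathbb E\|\tilde\theta\|^2\ge e^{-4\Delta}S_Q$. By the Poincaré inequality and Gaussian concentration, $\|\tilde\theta\|\ge e^{-2\Delta}\sqrt{S_Q}-C\sqrt{v_1s}$ with probability at least $1-e^{-s}$. $\blacksquare$

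### C.3 Proof of Corollary 2

The equation for $\kappa$ and the Cauchy–Schwarz inequality give
$$\frac{L^2}{L^2/R_k+\kappa L}\le n\le k+\frac L\kappa .$$
Hence $\kappa\sim L/n=o(\sigma^2)$ and $d\le k+L^2/(R_k\kappa^2)=o(n)$. It follows that $\rho\to1$ and $\tau\sim\sigma$. Uniformly in $Q\ge1$,
$$v_1+\dots+v_Q\sim H_Q,\qquad v_1\le\frac{\tau^2}{4n\kappa}\sim\frac{\sigma^2}{4L},\qquad\operatorname{tr}V=\frac{\tau^2(n-d)}{n\kappa}\sim\frac{n\sigma^2}L .$$

*Part 1.* In the range of Lemma 5,
$$\mathbb E\|W_{\kappa',\tau'}-\theta\|_\Sigma^2\le C(\kappa\|\theta\|^2+\tau^2d/n)\to0 .$$
Apply Markov's inequality and Lemma 5, letting $n\to\infty$ and then $s\to\infty$. This gives $\mathcal R^{\rm std}=o_p(1)$. For $Q=p$, the attack of Section C.2 has gain $\|\hat\theta\|$, so Theorem 1 gives the claim about the norm. By (1), the remaining parts reduce to statements about $\Gamma$.

*Part 2.* If $H_{Q+1}$ is bounded along a subsequence, so are $S_Q$ and $v_1$. Theorem 1 then gives $\Gamma=O_p(1)$ along it.

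Suppose instead that $H_{Q+1}\to\infty$. For those $n$ with $v_1\le\sqrt{H_{Q+1}}$, we have $S_Q\to\infty$ and $v_1=o(S_Q)$, so part 2 of Theorem 1 applies. For the other $n$, output $\delta=\alpha e_j$, where $V_{jj}=v_1$. For fixed $M$ and $s$, Lemma 5 gives
$$\mathbb P(|\hat\theta_j|\le M)\le C\big(e^{-s}+sM/\sqrt{v_1}\big).$$
Letting $n\to\infty$ and then $s\to\infty$ shows that $\Gamma\to\infty$ in probability.

*Part 3.* Each of the terms with $j\le k$ is at most $\sigma^2/(4L)$. Applying Cauchy–Schwarz to the others,
$$H_Q\le\frac{n\sigma^2}L\Big(\frac k{4n}+\sqrt{\frac Q{R_k}}\Big)=o\Big(\frac{n\sigma^2}L\Big).$$
The claim follows from Theorem 1.

*Part 4.* Here $v_1\to0$ and $S_Q=\|\mu\|^2+H_Q+o(1)$ is bounded, so the two bounds of Theorem 1 agree up to $o(1)$. $\blacksquare$

## D Proofs of Lemma 7 and Theorem 3

**Proof of Lemma 7.** Let $N=n+B$, let $\Pi$ project on the first $N$ coordinates, and put $a=M\epsilon$. Use the subscript $(1)$ for the $m$ leaked rows and $(2)$ for the others. Then
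$$|\delta^TX^Ta|\le\alpha\|\Pi X^Ta\|+\alpha\|\Pi^\perp X_{(1)}^Ta_{(1)}\|+\|X_{(2)}\Pi^\perp\delta\|\,\|\epsilon\| .$$
Since $\mathbb E[aa^T\mid X]\preceq\sigma^2I$, the first two terms have second moments at most $\alpha^2\sigma^2n\Lambda_N$ and $\alpha^2\sigma^2m\sum_{j>N}\lambda_j$.

The third term vanishes if $N\ge p$. Otherwise, condition on $\omega$ and the leaked pairs. Then $\delta$ belongs to a fixed set of at most $2^B$ vectors. For each vector in this set, $X_{(2)}\Pi^\perp\delta$ has independent sub-Gaussian coordinates with variance proxy $v=\sigma_x^2\alpha^2\lambda_{N+1}$. Therefore
$$\mathbb E\exp\big(\|X_{(2)}\Pi^\perp\delta\|^2/(4v)\big)\le2^{n/2}.$$
Summing over the set and using Jensen's inequality,
$$\mathbb E\max_\delta\|X_{(2)}\Pi^\perp\delta\|^2\le4vN\le4\sigma_x^2\alpha^2\Lambda_N .$$
Conditioning further on $X_{(2)}$, the mean of $\|\epsilon\|^2$ is $\|\epsilon_{(1)}\|^2+(n-m)\sigma^2$, which does not depend on $X_{(2)}$. So the third term has second moment at most $4\sigma_x^2\alpha^2\sigma^2n\Lambda_N$. $\blacksquare$

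**Proof of Theorem 3.** Let $\mathcal E=\{XX^T\succeq(L/C)I\}$ be the event of Lemma A1. On it,
$$\hat\theta=X^T(XX^T+n\lambda I)^{-1}X\theta+X^T(XX^T+n\lambda I)^{-1}\epsilon .$$
The first term has norm at most $\|\theta\|$. For the second, apply Lemma 7 with $M=(L/C)(XX^T+n\lambda I)^{-1}1_{\mathcal E}$, and use $\sum_{j>n+B}\lambda_j\le L$.

For the converse, perturb along the min-norm interpolator of the leaked pairs. This vector is the orthogonal projection of $\hat\theta$ on the span of the leaked inputs, so the gain equals its norm. Hence
$$\mathbb E\,\Gamma^2\ge\sigma^2\,\mathbb E\operatorname{tr}\big[(X_{(1)}X_{(1)}^T)^{-1}\big]\ge\frac{\sigma^2m^2}{\mathbb E\operatorname{tr}(X_{(1)}X_{(1)}^T)}=\frac{\sigma^2m}{\operatorname{tr}\Sigma}.\qquad\blacksquare$$

## E Proofs of Lemma 8 and Theorem 4

Constants here may depend on those in Condition 2.

**Proof of Lemma 8.** Put $\vartheta=C\sqrt{\log n/l}$. With probability tending to one, the following hold.

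- Each of $x_1,\dots,x_n,x_\star$ has squared norm in $[l/2,2l]$, by Bernstein's inequality.
- All cosines between two of these points are at most $\vartheta/2$ in absolute value, by sub-Gaussian tails and a union bound.
- $\|X\|^2\le Cn$, by Lemma A1.

On this event, for large $n$ and all $x$ with $\|x-x_\star\|\le\alpha$, the cosine $t_i(x)$ between $x$ and $x_i$ satisfies $|t_i(x)|\le\vartheta$.

*Step 1: the kernel matrix.* The series for $\arcsin t$ and $\sqrt{1-t^2}$ give
$$\Phi(t)=\frac1{2\pi}+\frac t2+\Phi_2(t),\qquad\Phi_2(t)=\frac1\pi\sum_{j\ge0}\binom{2j}j4^{-j}\Big(\frac1{2j+1}-\frac1{4j+4}\Big)t^{2j+2}.$$
All coefficients are nonnegative. By the Schur product theorem, each power of $t$ contributes a positive semidefinite matrix to $K$.

The matrix of fourth powers of cosines has unit diagonal and off-diagonal row sums at most $n\vartheta^4\to0$. Hence $K\succeq cI$. The constant term gives $K\succeq uu^T/(2\pi)$, where $u_i=\|x_i\|/\sqrt l$. Also $\operatorname{tr}K=\|u\|^2\le2n$.

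Put $a=K^{-1}\epsilon$. Then $\|a\|=O_p(\sqrt n)$. Moreover $u^Ta=O_p(1)$, because its variance given $X$ is
$$\sigma^2u^TK^{-2}u\le Cu^TK^{-1}u\le2\pi C .$$

*Step 2: the predictor.* Let $\mathcal P$ be the Hilbert-space projection on the span of the functions $\mathcal K(\cdot,x_i)$. Then
$$(\hat f-f_*)(x)=(\mathcal Pg-g)(x)+\frac{\|x\|\,u^Ta}{2\pi\sqrt l}+x^Tw+a^TU(x),\qquad U_i(x)=\frac{\|x\|\|x_i\|}l\,\Phi_2(t_i(x)).$$
On the ball around $x_\star$, the first term is at most $R\|x\|/\sqrt p=o(1)$ in absolute value. The second varies by $O_p(l^{-1/2})$. For the last term,
$$\nabla U_i(x)=\frac{\|x_i\|}l\Big[\big(\Phi_2(t_i)-t_i\Phi_2'(t_i)\big)\frac x{\|x\|}+\Phi_2'(t_i)\frac{x_i}{\|x_i\|}\Big].$$
Since $\Phi_2(t)=O(t^2)$ and $\Phi_2'(t)=O(|t|)$ near zero,
$$|U_i(x_\star+\delta)-U_i(x_\star)|\le C\big(\vartheta^2/\sqrt l+\vartheta\,|x_i^T\delta|/l\big).$$
Using $\|X\delta\|\le C\sqrt n$, the last term therefore varies by at most
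$$C\|a\|\,\frac{\sqrt n\log n}{l^{3/2}}=O_p\Big(\frac{n\log n}{l^{3/2}}\Big)=o_p(1),$$
because $l^{3/2}\ge n^{9/8}$. $\blacksquare$

**Proof of Theorem 4.** The upper bound follows from Lemma 8 and from Lemma 7 with $M=cK^{-1}1\{K\succeq cI\}$.

For the converse, let the message be the signs of $w_1,\dots,w_B$. Output $\delta_j=\alpha\operatorname{sign}(w_j)/\sqrt B$ for $j\le B$, and zero in the other coordinates.

Let $z_j$ be the $j$th column of $X\Sigma^{-1/2}$. By Bernstein's inequality and Lemma A1, with probability tending to one, $\|z_j\|^2\ge n/2$ for all $j\le B$ and $\|\sum_{j\le B}z_jz_j^T\|\le CB$. Then
$$\sum_{j\le B}z_j^TKz_j\le CB\operatorname{tr}K\le CnB .$$
By Cauchy–Schwarz, $\|K^{-1}z_j\|\ge\|z_j\|^3/(z_j^TKz_j)$. Convexity of $1/x$ now gives $\sum_{j\le B}\|K^{-1}z_j\|\ge cB\sqrt n$.

Given $X$, the coordinate $w_j$ is centered Gaussian with standard deviation $s_j=\sigma\sqrt{\lambda_j}\,\|K^{-1}z_j\|/(2l)$. Thus $|w_j|<\beta s_j/2$ has conditional probability at most $\beta/2$. By Markov's inequality, with conditional probability at least $1-\beta$, the indices for which this happens carry at most half of $\sum_{j\le B}s_j$. In that case
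$$\delta^Tw=\frac\alpha{\sqrt B}\sum_{j\le B}|w_j|\ge\frac{\alpha\beta}{4\sqrt B}\sum_{j\le B}s_j\ge\frac{c\beta\sqrt{nB\lambda_B}}l .$$
Lemma 8 completes the proof. $\blacksquare$
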